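\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Bigl\lVert #1\Bigr\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\hs}{hs}
\DeclareMathOperator*{\E}{\mathbf{E}}

\title{Optimal lower bounds for detecting entanglement\\ with linear matrix inequalities}
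\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a linear matrix inequality must be if it holds for every separable state on $\CC^d\otimes\CC^d$ and fails for every state that is $\eps$-far from separable in trace distance. Entanglement witnesses, the partial transpose and realignment tests, and positive maps of arbitrary output dimension are all inequalities of this kind. We prove that the optimal size is $\exp(\Theta(d^3/\eps^2))$ for all $\eps$ between $1/\sqrt d$ and a small constant. Diagonal matrices attain this bound. Thus, up to the constant in the exponent, spectrahedra approximate the separable states no better than polytopes do.

By the same method, approximating the nuclear norm of $d\times d\times d$ tensors by an operator norm requires matrices of size $\exp(\Omega(d^3))$. For the nuclear norm of $d\times d$ matrices, size $\exp(O(d))$ is known to suffice.
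\end{abstract}

\section{Introduction}

A state $\varrho$ on $\CC^d\otimes\CC^d$ is \emph{separable} if it is a mixture of product states, and \emph{entangled} otherwise. Many standard ways of proving that a state is entangled have a common form. One fixes a linear map $L$ that sends separable states to positive semidefinite $M\times M$ matrices, and observes that $L(\varrho)$ has a negative eigenvalue. We call $L$ a \emph{criterion} of \emph{size} $M$. The states that pass it form a spectrahedron containing the separable states, and every such spectrahedron arises in this way.

In their work on testing separability, B\u{a}descu and O'Donnell~\cite{BO19} pointed out that the literature on entanglement criteria says little about states that are far from separable in trace distance. We take up the question that this raises:
\begin{quote}
What is the least size $M(d,\eps)$ of a criterion that detects every state on $\CC^d\otimes\CC^d$ at trace distance at least $\eps$ from the separable states?
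\end{quote}
We answer it up to the constant in the exponent. There is a universal $\eps_0>0$ such that
\[
M(d,\eps)=\exp\bigl(\Theta(d^3/\eps^2)\bigr)\qquad\text{for } 1/\sqrt d\le\eps\le\eps_0
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bound assumes nothing about $L$. The upper bound uses only a list of scalar entanglement witnesses.

It is not clear in advance that matrices should be no better than scalars here. The positive semidefinite cone has a matrix description exponentially smaller than any polyhedral approximation. A subtler example is the trace norm ball of $D\times D$ matrices. Approximating it within a constant factor takes $\exp(\Omega(D^2))$ facets~\cite{FLM77}, as many as for a Euclidean ball of the same dimension. Yet exterior powers describe it exactly in size $\exp(O(D))$ (Example~\ref{ex:fermions}). The main work in this paper is to rule out every saving of this kind for separability. The argument also shows that the trace norm construction has no counterpart for tensors of order three (Corollary~\ref{cor:tensor}).

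Our results concern the size of criteria. They do not bound the number of copies needed to test separability, and they do not apply to semidefinite programs with auxiliary variables.

\subsection{Previous work}

Every entangled state is detected by $\Phi\otimes\mathrm{id}$ for some positive map $\Phi$~\cite{HHH96}. Beigi and Shor~\cite{BS10} showed that the partial transpose misses states that are very far from separable. The closest result to ours is due to Aubrun and Szarek~\cite{AS17a}. Call $\varrho$ \emph{robustly entangled} if $\frac12(\varrho+\unit/d^2)$ is entangled. They proved that $\exp(\Omega(d^3/\log d))$ positive maps on $d\times d$ matrices are needed to detect all such states, and expected that this is not sharp. Their proof replaces each matrix inequality by exponentially many scalar ones, so for a single unrestricted criterion it can give only a polynomial bound on $M$. Theorem~\ref{thm:lower} gives $M\ge\exp(\Omega(d^4))$ in their setting.

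When auxiliary variables are allowed, Fawzi~\cite{Faw21} ruled out exact semidefinite descriptions for $d\ge3$. Lower bounds for approximate descriptions are proved in~\cite{HNW19,GHR26}. For constant $\eps$, no lower bound in that model can exceed $\exp(O(d))$, because a net of product states gives a linear program of that size.

Our hard states are assembled from tuples of random matrices. We learned from Pisier's work on quantum expanders~\cite{Pis14a} that such tuples, of dimension $h$, can require $\exp(\Omega(h^2))$ tests of dimension $h$ to be normed. Norm bounds for $\sum_a A_a\otimes G_a$, with $h\times h$ Gaussian matrices $G_a$ and coefficients of dimension $\exp(o(h))$, appear in~\cite{Pis14b,CGV24}, following~\cite{HT99}. We need dimension $\exp(\Omega(h^2))$, and we must allow linear functions of $G_a$ that are not of the form $A_a\otimes G_a$.

\subsection{Outline}

Section~\ref{sec:prelim} collects background on criteria, Gaussian matrices, and polynomials in matrix variables. Section~\ref{sec:series} proves a norm bound for Gaussian series with exponentially large matrix coefficients. The idea is that an approximate top eigenvector of the series behaves like a low-degree polynomial in the Gaussians. After a few directions are removed, a Gaussian matrix acts on such polynomials like the sum of a low-rank matrix and a matrix made of anticommuting variables, and these two parts can be bounded separately. Section~\ref{sec:sep} constructs the hard states and proves both bounds on $M(d,\eps)$.

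\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the operator norm of a matrix, $\norm{\cdot}_p$ for its Schatten norms, and $|\cdot|$ for Euclidean length. The letters $C,c$ denote positive universal constants that may change from line to line. In particular, they never depend on the parameter $n$ below.

\subsection{Separability criteria}

Let $\Sep$ be the set of separable states on $\CC^d\otimes\CC^d$. A state $\varrho$ is \emph{$\eps$-far} from $\Sep$ if $\frac12\norm{\varrho-\sigma}_1\ge\eps$ for all $\sigma\in\Sep$.

\begin{definition}
A \emph{criterion of size $M$} is a linear map $L$ from operators on a bipartite space to $\CC^{M\times M}$ such that $L(A\otimes B)\ge0$ whenever $A,B\ge0$. It \emph{detects} $\varrho$ if $L(\varrho)\not\ge0$.
\end{definition}

\begin{example}
An entanglement witness is a criterion of size $1$. A positive map $\CC^{d\times d}\to\CC^{m\times m}$, applied to either party, is a criterion of size $dm$. A finite family of criteria is equivalent to its direct sum, whose size is the sum of the sizes.
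\end{example}

\begin{example}\label{ex:fermions}
Let a Hermitian $D\times D$ matrix $A$ with eigenvalues $a_j$ act as a derivation $\delta(A)$ on the exterior algebra of $\CC^D$. The eigenvalues of $2\delta(A)-\tr(A)\unit$ are all the sums $\sum_j\pm a_j$, so the largest is $\norm A_1$ (cf.~\cite{SSS11,SPW15}). The realignment test bounds the trace norm of a rearrangement of $\varrho$, so it is a criterion of size $\exp(O(d^2))$.
\end{example}

\begin{remark}\label{rem:unital}
If $0\le A,B\le\unit$, then $0\le L(A\otimes B)\le L(\unit)$. Such products span all operators, so every value of $L$ is supported on the range of $L(\unit)$. By restricting to this range and conjugating by $L(\unit)^{-1/2}$, we may assume $L(\unit)=\unit$.
\end{remark}

For Hermitian $H$ on $\CC^d\otimes\CC^d$, put $\norm H_\times=\max_{\sigma\in\Sep}|\tr(H\sigma)|$.

\begin{lemma}\label{lem:net}
Let $H$ be a centered Gaussian Hermitian matrix such that $\tr(H\sigma)$ has variance at most $\tau^2$ for every pure product state $\sigma$. Then $\norm H_\times\le C\tau\sqrt d$ with probability at least $0.99$.
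\end{lemma}
\begin{proof}
Restricting both local vectors to a $\frac14$-net of the unit sphere, of size at most $9^{2d}$, loses at most a factor $4$. Apply a union bound.
\end{proof}

\subsection{Gaussian matrices}

A \emph{standard} Gaussian matrix, real or complex, has independent standard normal entries. We use the following facts (see~\cite[Chapters 5 and 6]{AS17b}). A real standard $D\times D'$ matrix has norm above $\sqrt D+\sqrt{D'}+u$ with probability at most $e^{-u^2/2}$. A complex one has norm above $\sqrt{D'}+C\sqrt D$ with probability at most $e^{-D}$. If a set has standard complex Gaussian measure at least $\frac12$, then the points at distance at least $u$ from it have measure at most $e^{-u^2}$.

For $g\in\CC^{h\times h}$, let
\[
\widehat g=\begin{pmatrix}0&g\\ g^{\mathsf T}&0\end{pmatrix}.
\]
Throughout this subsection, $h\ge2$ and $\nu=\lceil\log h\rceil$. The next lemma is a form of the Haagerup--Thorbj{\o}rnsen inequality~\cite{HT99}; the proof follows~\cite{Pis14b}.

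\begin{lemma}\label{lem:HT}
Let $G_j$ be independent real standard $h\times h$ matrices, and let $A_j$ be Hermitian matrices of size at most $3h$. Then
\[
\Bigl(\E\Norm{\sum_jA_j\otimes\widehat G_j}^{2\nu}\Bigr)^{1/2\nu}\le C\sqrt h\,\Norm{\sum_jA_j^2}^{1/2}.
\]
\end{lemma}
\begin{proof}
By Wick's formula, the expected trace of the $2\nu$th power is
\[
\sum_\pi w(\pi)\sum_{j\sim\pi}\tr(A_{j_1}\cdots A_{j_{2\nu}}).
\]
Here $\pi$ runs over pairings, $j\sim\pi$ means that paired indices agree, and the weights $w(\pi)\ge0$ sum to $\E\tr\widehat G_1^{2\nu}\le2h(C\sqrt h)^{2\nu}$. Buchholz's inequality~\cite{Buc01} states that each inner sum has modulus at most $\tr\bigl((\sum_jA_j^2)^\nu\bigr)$. Finally, $(6h^2)^{1/2\nu}\le C$.
\end{proof}

For a tuple $g=(g_1,\dots,g_n)$ of square matrices, define
\[
\mathcal N(g)=\sup_{\norm R_2,\norm{R'}_2\le1}\ \sum_{a=1}^n\norm{Rg_aR'}_1 .
\]
By polar decomposition, it does not matter whether $R,R'$ range over rectangular matrices or only over positive semidefinite ones. H\"older's inequality and Cauchy--Schwarz give
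\begin{equation}\label{eq:N}
\mathcal N(g)\le\sum_a\norm{g_a},\qquad
\mathcal N(Y_1Z_1^{\mathsf T},\dots,Y_nZ_n^{\mathsf T})\le\norm{[Y_1\cdots Y_n]}\,\norm{[Z_1\cdots Z_n]}.
\end{equation}
For a tuple of $h\times h$ matrices, put
\[
\Gamma(g)=\sum_a\norm{g_a},\qquad
\Delta(g)=\sup_{Q,Q'}\mathcal N\bigl(g-(\unit-Q)g(\unit-Q')\bigr),
\]
where $Q,Q'$ range over projections of rank at most $2h/n$ and multiply each member of the tuple. The next lemma rests on the expansion property of Gaussian matrices (cf.~\cite{Pis14a}).

\begin{lemma}\label{lem:lowrank}
Let $G_1,\dots,G_r$ be $n$-tuples of independent real standard $h\times h$ matrices, with $r\le h^2$. Then
\[
\E\max_i\Gamma(G_i)^2\le Cn^2h,\qquad \E\max_i\Delta(G_i)\le Cn^{3/4}\sqrt h.
\]
\end{lemma}
\begin{proof}
A maximum over $r\le h^2$ copies increases an $L^{2\nu}$ norm by at most a factor $e$. So it suffices to bound $L^{2\nu}$ norms for a single standard tuple $g$. For $\Gamma$ this follows from the triangle inequality.

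Let $\Xi=\norm{\sum_a(g_a\otimes g_a-\E g_a\otimes g_a)}$, and let $g'$ be an independent copy of $g$. By rotation invariance, $\sum_a(g_a\otimes g_a-g_a'\otimes g_a')$ has the same law as $\sum_a(g_a\otimes g_a'+g_a'\otimes g_a)$. Jensen's inequality and Lemma~\ref{lem:HT}, with $A_a=\widehat{g_a'}$, show that $\Xi$ has $L^{2\nu}$ norm at most $C\sqrt n\,h$.

Let $R,R'\ge0$ have Hilbert--Schmidt norm at most $1$. H\"older's inequality gives $\norm{Rg_aR'}_1\le\norm{R^{1/2}g_aR'^{1/2}}_2$. Since $\E g_aR'g_a^{\mathsf T}=\tr(R')\unit$,
\[
\sum_a\norm{Rg_aR'}_1\le\sqrt n\Bigl(\sum_a\tr(Rg_aR'g_a^{\mathsf T})\Bigr)^{1/2}\le\sqrt n\,\bigl(n\tr R\,\tr R'+\Xi\bigr)^{1/2}.
\]
If $R$ or $R'$ has rank at most $2h/n$, then $\tr R\,\tr R'\le h\sqrt{2/n}$. Write $g-(\unit-Q)g(\unit-Q')=Qg+(\unit-Q)gQ'$ and absorb the projections into $R,R'$. This gives $\Delta(g)\le2\sqrt n(\sqrt{2n}\,h+\Xi)^{1/2}$.
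\end{proof}

\subsection{Polynomials and Young diagrams}

Let $\gamma$ be the standard Gaussian measure on $\CC^N$. The \emph{Bargmann space} is the closure of the holomorphic polynomials in $L^2(\gamma)$. On it, $\partial_j$ is the adjoint of multiplication by $z_j$. The \emph{Segal--Bargmann transform} sends each monic Hermite polynomial to the corresponding monomial. It is a unitary from the $L^2$ space of the standard Gaussian measure on $\RR^N$ onto the Bargmann space. It commutes with real orthogonal changes of variables, and it turns multiplication by the $j$th real coordinate into $z_j+\partial_j$. We identify the two spaces through this transform, also for functions with values in a Hilbert space.

If $\Psi$ is a function of real Gaussians with degree-$j$ components $\Psi^{=j}$, then $\E|\nabla\Psi|^2=\sum_jj\norm{\Psi^{=j}}_{L^2}^2$. A polynomial $\phi$ of degree at most $q$ satisfies the hypercontractive inequality $\norm\phi_{L^4}^2\le3^q\norm\phi_{L^2}^2$. See~\cite{Jan97} for this material.

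Now let the variables form a $D\times D'$ matrix $z$. Under $\mathrm U(D)\times\mathrm U(D')$, the polynomials split into orthogonal, pairwise inequivalent irreducible spaces $\mathcal R_\lambda\cong V_\lambda^D\otimes V_\lambda^{D'}$. There is one for each Young diagram $\lambda$ with at most $\min(D,D')$ rows, and it has degree $|\lambda|$~\cite{GW09}. By Pieri's rule, multiplication by a variable maps $\mathcal R_\lambda$ into the sum of the $\mathcal R_\mu$ with $\mu$ obtained by adding one box to $\lambda$.

\begin{definition}
The \emph{row degree} of a polynomial $\phi$ is the maximum, over $U\in\mathrm U(D)$, of the degree of $\phi(Uz)$ in the first row of $z$.
\end{definition}

Degree in the first row is the first coordinate of a weight, and its largest value on $\mathcal R_\lambda$ is $\lambda_1$. Hence the polynomials of row degree at most $t$ form the space $\bigoplus_{\lambda_1\le t}\mathcal R_\lambda$.

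\begin{lemma}\label{lem:row}
Let $t\ge0$ be an integer, and let $\Pi$ project onto the closure of this space. For every $\phi$ in the Bargmann space, possibly vector-valued:
\begin{enumerate}
\item[(a)] if $\Pi\phi=\phi$, then $\int\norm z^2|\phi|^2\,d\gamma\le C(t+D+D')\norm\phi_{L^2}^2$;
\item[(b)] $\norm{(\unit-\Pi)\phi}_{L^2}^2\le2\int_{\norm z^2\ge D'+t}|\phi|^2\,d\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\norm\phi_{L^2}=1$. If $\phi$ is homogeneous of degree $j$ in the first row, then under $|\phi|^2d\gamma$ the squared length of that row has the Gamma distribution of shape $D'+j$. Components with different $j$ remain orthogonal when weighted by a function of this length. So in (a), every unit vector $y$ satisfies $\int\exp(|y^\dag z|^2/2)|\phi|^2d\gamma\le2^{D'+t}$. Sum over a $\frac12$-net of size at most $5^{2D}$ and use Jensen's inequality.

The integral in (b) is an invariant quadratic form. By Schur's lemma, it is diagonal in $\lambda$ and scalar on each $\mathcal R_\lambda$. Evaluate it on an element that is homogeneous of degree $\lambda_1$ in the first row. A Gamma variable of shape $a$ has median above $a-1$, so the scalar is at least $\frac12$ when $\lambda_1>t$.
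\end{proof}

The box in row $i$ and column $j$ has \emph{content} $\ct=j-i$. Let $\lambda'$ be the transpose of $\lambda$, let $H_\lambda$ be the product of its hook lengths, and let $s_\lambda$ be its Schur polynomial. The hook-content formula~\cite{Mac95} says that $H_\lambda s_\lambda(1^b)=\prod_{\square\in\lambda}(b+\ct(\square))$. For integers $b,f\ge0$, define the numbers $\hs_\lambda(b,f)$ by
\begin{equation}\label{eq:cauchy}
\prod_j\frac{(1+x_j)^f}{(1-x_j)^b}=\sum_\lambda\hs_\lambda(b,f)\,s_\lambda(x).
\end{equation}
They are values of hook Schur functions. We need the following factorization, in which $\lambda_0=\infty$.

\begin{theorem}[Berele and Regev~\cite{BR87}]\label{thm:BR}
Suppose $\lambda_b\ge f\ge\lambda_{b+1}$. Let $\alpha=(\lambda_i-f)_{i\le b}$ and $\beta=(\lambda'_j-b)_{j\le f}$. Then $\hs_\lambda(b,f)=2^{bf}s_\alpha(1^b)s_\beta(1^f)$.
\end{theorem}

\section{Bounding Gaussian matrix series}\label{sec:series}

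The following definition isolates the two properties of a criterion that we will use.

\begin{definition}
A linear map $T$ from $n$-tuples of complex square matrices to $\CC^{M\times M}$ is \emph{admissible} if it is Hermitian on real tuples and:
\begin{enumerate}
\item[(A1)] $\norm{T(\theta_1w,\dots,\theta_nw)}\le|\theta|\,\norm w$ for every $\theta\in\RR^n$ and every matrix $w$;
\item[(A2)] $\norm{T(g)}\le\mathcal N(g)$ for every tuple $g$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:series}
Let $n\ge4$, let $h$ be sufficiently large in terms of $n$, and let $1\le r\le h^2$. Let $E_1,\dots,E_r\ge0$ be $M\times M$ matrices with
\begin{equation}\label{eq:spread}
\Norm{\sum_{i\in I}E_i}\le\frac1{\sqrt n}+\sqrt{\frac{|I|}r}\qquad\text{for all }I\subseteq[r].
\end{equation}
Let $T_1,\dots,T_r$ be admissible, and let $G_1,\dots,G_r$ be independent $n$-tuples of independent real standard $h\times h$ matrices. If $\log M\le rh^2/n^3$, then
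\[
\E\Norm{\sum_{i=1}^rE_i^{1/2}\,T_i(G_i)\,E_i^{1/2}}\le Cn^{3/4}\sqrt h .
\]
\end{theorem}

Without the assumption on $M$, one has the bound $2\E\max_i\Gamma(G_i)\le Cn\sqrt h$. The theorem gains a factor $n^{1/4}$, and we will apply it with $n$ a large constant.

Set
\[
m=\lfloor h/n\rfloor,\qquad \ell=h-2m,\qquad q=\lfloor mh/4\rfloor,\qquad t=\lceil C_0\sqrt n\,h\rceil,
\]
where $C_0$ is a universal constant fixed below. For a tuple $z$, write $z^{\rm row}=[z_1\cdots z_n]$ and $z^{\rm col}=[z_1^{\mathsf T}\cdots z_n^{\mathsf T}]$. A polynomial in an $n$-tuple of $\ell\times\ell$ matrices is \emph{tame} if it has degree at most $q$, and has row degree at most $t$ both as a function of $z^{\rm row}$ and as a function of $z^{\rm col}$. The theorem rests on the following estimate, which does not involve $M$.

\begin{proposition}\label{prop:tame}
Let $T$ be admissible on $n$-tuples of $\ell\times\ell$ matrices. Regard $T(G)$, for a real standard tuple $G$, as a multiplication operator on $\CC^M$-valued functions of $G$. If $\Pi$ projects onto the tame polynomials, then $\norm{T(G)\Pi}\le Cn^{3/4}\sqrt h$.
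\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
Write the series as $X(G)=\sum_\alpha G_\alpha X_\alpha$, where $\alpha$ indexes all scalar entries. Replace $T_i$ by $T_i\oplus(-T_i)$ and $E_i$ by $E_i\oplus E_i$. The matrices now have size $2M$, and $\norm X$ is the top eigenvalue of $X$.

\medskip\noindent\emph{Step 1: a smooth approximate eigenvector.}
Let $\beta=\log(2M)/\sqrt h$, let $\rho(G)=e^{\beta X}/\tr e^{\beta X}$, and let $V=\E\tr(\rho X)$. The entropy of $\rho$ is at most $\log(2M)$, so
\[
\E\norm X-\sqrt h\le V\le\E\norm X\le Cn\sqrt h .
\]
It suffices to bound $V$. View $\Psi(G)=\rho(G)^{1/2}$ as a unit vector in Hilbert--Schmidt space, on which matrices act by left multiplication. Then $V=\E\ip\Psi{X\Psi}$.

We use a standard comparison between quantum Fisher informations (cf.~\cite{Pet96}). Let $K=\partial_\alpha\log\rho=\beta(X_\alpha-\tr(\rho X_\alpha)\unit)$. In an eigenbasis of $\rho$, with eigenvalues $p_j$,
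\[
(\partial_\alpha\Psi)_{jl}=K_{jl}\frac{\sqrt{p_j}-\sqrt{p_l}}{\log p_j-\log p_l},\qquad
(\partial_\alpha\rho)_{jl}=K_{jl}\frac{p_j-p_l}{\log p_j-\log p_l},
\]
with the usual limits when $p_j=p_l$. The logarithmic mean of $\sqrt{p_j}$ and $\sqrt{p_l}$ is at most their arithmetic mean. Hence $|\partial_\alpha\Psi|^2\le\frac14\tr(K\partial_\alpha\rho)=\frac\beta4\partial_\alpha\tr(X_\alpha\rho)$. Put $N_i=\E|\nabla_{G_i}\Psi|^2$. Gaussian integration by parts gives
\begin{equation}\label{eq:energy}
\sum_iN_i\le\beta V/4\le Cn\log(2M)\le Crq/n .
\end{equation}

\medskip\noindent\emph{Step 2: choosing directions to remove.}
Let $G'$ be an independent copy of $G$. Apply the Segal--Bargmann transform to $\Psi((G+G')/\sqrt2)$ in the variables $G'$ only, and call the result $\Phi(G,\zeta)$. By unitarity, and since $G-G'$ is independent of $G+G'$,
\begin{equation}\label{eq:split}
\int|\Phi(G,\zeta)|^2d\gamma(\zeta)=1\ \text{ for every }G,\qquad
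\ip\Phi{X(G)\Phi}_{L^2}=V/\sqrt2 .
\end{equation}
From here on, $L^2$ refers to both $G$ and $\zeta$.

For each $\zeta$ and $i$, choose a real projection $Q_i$ of rank $2m$ whose range contains the real and imaginary parts of the top $m$ left singular vectors of $\zeta_i^{\rm row}$. Define $Q_i'$ in the same way from $\zeta_i^{\rm col}$. Make these choices measurably, and put
\[
G_i^\circ=(\unit-Q_i)G_i(\unit-Q_i').
\]
For fixed $\zeta$, and in suitable real orthonormal bases, $G_i^\circ$ is a standard tuple of $\ell\times\ell$ matrices. The restriction of $T_i$ to such tuples is admissible. Let $\Pi_i$ be the projection that acts, for each fixed $\zeta$, as the projection onto tame polynomials in $G_i^\circ$ and as the identity in the other variables. The $\Pi_i$ commute with each other and with all the $E_j$.

\medskip\noindent\emph{Step 3: most tuples are tame.}
We claim that
\begin{equation}\label{eq:untame}
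\norm{(\unit-\Pi_i)\Phi}_{L^2}^2\le C(N_i/q+e^{-h}).
\end{equation}
The projection $\Pi_i$ is a product of three commuting projections, one for each degree condition, so we treat these separately. The mean degree of $\Phi$ in $G_i$ is $N_i/2$, and so is its mean degree in $\zeta_i$. Markov's inequality handles the condition on total degree. The other two conditions are symmetric, so we consider the one on rows.

Transform the variables $G$ as well, into complex variables $z$. Then $\Phi$ becomes a function of $z_+=(z+\zeta)/\sqrt2$ alone. So under the probability measure $|\Phi|^2d\gamma(z)d\gamma(\zeta)$, the variable $z_-=(z-\zeta)/\sqrt2$ is standard Gaussian and independent of $z_+$. For the rest of this step, $z,\zeta,z_\pm$ denote the $h\times nh$ row matrices of the $i$th tuple.

Let $P$ be the projection of rank at most $h$ onto the range of $z_+^\dag$. Except with probability $e^{-h}$, we have $\norm{z_-P}\le C\sqrt h$. For every unit vector $y$,
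\[
|y^\dag z|^2-|y^\dag\zeta|^2=2\operatorname{Re}(y^\dag z_+z_-^\dag y)\le\sqrt2\,\bigl(|y^\dag z|+|y^\dag\zeta|\bigr)\norm{z_-P}.
\]
Outside the exceptional event, therefore,
\begin{equation}\label{eq:compare}
|y^\dag z|\le|y^\dag\zeta|+C\sqrt h\qquad\text{for all unit }y.
\end{equation}

Next, let $\mathcal A$ be the set of $\zeta$ whose $(m+1)$st singular value exceeds $\sqrt{nh}+(C+1)\sqrt h$. It lies at distance at least $\sqrt{mh}$ from the set $\{\norm\zeta\le\sqrt{nh}+C\sqrt h\}$, which has Gaussian measure at least $\frac12$. Hence $\gamma(\mathcal A)\le e^{-mh}$. Since $\mathcal A$ is invariant under phases, the quadratic form $\int_{\mathcal A}|\phi|^2d\gamma$ is diagonal in the degree. On degrees at most $q$, Cauchy--Schwarz and hypercontractivity bound its norm by $3^qe^{-mh/2}\le e^{-h}$. It follows that $\zeta\in\mathcal A$ with probability at most $N_i/q+e^{-h}$.

Suppose that $\zeta\notin\mathcal A$ and that \eqref{eq:compare} holds. By the choice of $Q_i$, the $\ell\times n\ell$ matrix $z^\circ$ of variables corresponding to $G_i^\circ$ satisfies
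\[
\norm{z^\circ}^2\le(\sqrt{nh}+C\sqrt h)^2<n\ell+t .
\]
The last inequality holds for a large universal $C_0$, because $n(h-\ell)\le2h$. Apply Lemma~\ref{lem:row}(b) for each fixed $\zeta$ and integrate. This proves \eqref{eq:untame}.

\medskip\noindent\emph{Step 4: summing over the tuples.}
Put $\Phi_i=E_i^{1/2}\Phi$. By \eqref{eq:spread}, $\sum_i|\Phi_i|^2\le2|\Phi|^2$ pointwise. Decompose $\Phi=\sum_{I\subseteq[r]}\Phi^I$ into joint eigenvectors of the $\Pi_i$, where $I$ lists the indices with eigenvalue $0$. (This bookkeeping is in the spirit of Zhandry's compressed oracle~\cite{Zha19}.) The weights $\norm{\Phi^I}_{L^2}^2$ define a random set $I$, and $\E|I|\le Cr/n$ by \eqref{eq:energy} and \eqref{eq:untame}. So \eqref{eq:spread} and Jensen's inequality give
\begin{equation}\label{eq:tail}
\sum_i\norm{(\unit-\Pi_i)\Phi_i}_{L^2}^2=\sum_I\Bigl\langle\Phi^I,\sum_{i\in I}E_i\Phi^I\Bigr\rangle_{L^2}\le\frac C{\sqrt n}.
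\end{equation}
Let $B_i=T_i(G_i^\circ)$. Pointwise, (A2) gives $\norm{B_i}\le\Gamma(G_i)$ and $\norm{T_i(G_i)-B_i}\le\Delta(G_i)$. Neither bound depends on $\zeta$. By \eqref{eq:split},
\[
\frac V{\sqrt2}\le2\E\max_i\Delta(G_i)+\sum_i\bigl|\ip{B_i\Pi_i\Phi_i}{\Phi_i}_{L^2}\bigr|+\sum_i\bigl|\ip{(\unit-\Pi_i)\Phi_i}{B_i\Phi_i}_{L^2}\bigr|.
\]
Each of the three terms is at most $Cn^{3/4}\sqrt h$. For the first, use Lemma~\ref{lem:lowrank}. For the second, use Proposition~\ref{prop:tame} for each fixed $\zeta$. For the third, use Cauchy--Schwarz, \eqref{eq:tail}, and
\[
\sum_i\norm{B_i\Phi_i}_{L^2}^2\le2\E\max_i\Gamma(G_i)^2\le Cn^2h. \qedhere
\]
\end{proof}

\subsection{Multiplying tame polynomials}

We now turn to Proposition~\ref{prop:tame}. Its proof replaces each matrix of variables by a sum of two products, one with commuting entries and one with anticommuting entries. Property (A2) controls the first, and property (A1) controls the second through the next lemma.

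We give exterior algebras the inner product in which monomials are orthonormal, and we identify each generator with left multiplication by it. A linear map is applied to a matrix of operators by the rule $T(w)=\sum_{j,l}T(e_{jl})\otimes w_{jl}$.

\begin{lemma}\label{lem:fermions}
Let $\psi,\chi$ be $\ell\times f$ matrices whose entries are the generators of an exterior algebra. If $T_0:\CC^{\ell\times\ell}\to\CC^{M\times M}$ is linear and $\norm{T_0(w)}\le\norm w$ for all complex matrices $w$, then $\norm{T_0(\psi\chi^{\mathsf T})}\le C(\ell+f)$.
\end{lemma}
\begin{proof}
Put $c_{j,u}=\psi_{ju}^\dag$ and $c_{\ell+j,u}=\chi_{ju}$ for $j\le\ell$ and $u\le f$. These operators satisfy the canonical anticommutation relations. Hence the operators $D_{jl}=\sum_uc_{j,u}^\dag c_{l,u}$ give, up to unitary equivalence, the natural action of $\mathfrak{gl}_{2\ell}$ on the exterior algebra of $\CC^{2\ell}\otimes\CC^f$. Since $0\le D_{jj}\le f$, its irreducible components are spaces $V_\lambda^{2\ell}$ with $\lambda_1\le f$. Also $(\psi\chi^{\mathsf T})_{jl}=D_{j,\ell+l}$.

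Each such component also occurs among the polynomials of row degree at most $f$ in a $2\ell\times2\ell$ matrix $z$, where $D_{jl}$ acts as $\sum_uz_{ju}\partial_{lu}$. So it suffices to prove the bound there. For $j\ne l$, the operators $z_{ju}$ and $\partial_{lu}$ commute, and thus
\[
\ip{\phi'}{D_{jl}\phi}_{L^2}=\int(zz^\dag)_{jl}\,\overline{\phi'}\phi\,d\gamma .
\]
For $\CC^M$-valued $\phi,\phi'$, the matrix element in question is therefore at most $\int\norm z^2|\phi'||\phi|\,d\gamma$. Conclude by Cauchy--Schwarz and Lemma~\ref{lem:row}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tame}]
Define a space $\mathcal T$ like the space of tame polynomials, with $q+1$ and $t+1$ in place of $q$ and $t$. On the Bargmann space, $T(G)=T(z)+T(z)^\dag$, and both terms map tame polynomials into $\CC^M\otimes\mathcal T$. So it suffices to bound the compression $A$ of $T(z)$ to $\CC^M\otimes\mathcal T$.

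Decompose the polynomials in each $z_a$ separately. This gives spaces $\mathcal R_{\bl}=\bigotimes_a\mathcal R_{\lambda^a}$, indexed by tuples $\bl=(\lambda^1,\dots,\lambda^n)$. The projections onto them commute with the simultaneous action of $\mathrm U(\ell)\times\mathrm U(\ell)$ on all the $z_a$. They therefore preserve $\mathcal T$, which is a sum of isotypic components for that action. By Pieri's rule,
\[
A=\sum_{\bl,\bmu}A_{\bmu\bl},
\]
where the block $A_{\bmu\bl}$ maps component $\bl$ to component $\bmu$, and $\bmu$ is obtained by adding one box to one diagram of $\bl$. Write $\ct(\bmu/\bl)$ for the content of this box.

\medskip\noindent\emph{Step 1: weights.}
Let $\kappa=\lceil h/\sqrt n\rceil$ and fix $s\in\{0,3\kappa\}$. For a diagram $\lambda$, let $f=f(\lambda)$ be its number of boxes of content $-s$, and let $b=f+s$. Then $\lambda_b\ge f\ge\lambda_{b+1}$ and $f^2\le|\lambda|$. Define
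\[
S(\lambda)=H_\lambda\hs_\lambda(b,f),\qquad S(\bl)=\prod_aS(\lambda^a).
\]
The boxes of $\lambda$ outside the rectangle $[b]\times[f]$ have the same hook lengths as in the diagrams $\alpha,\beta$ of Theorem~\ref{thm:BR}. That theorem and the hook-content formula give
\[
S(\lambda)=2^{bf}\prod_{\square\in[b]\times[f]}\operatorname{hook}_\lambda(\square)\prod_{\square\in\lambda\setminus([b]\times[f])}|\ct(\square)+s|\ >0 .
\]
Adding a box of content other than $-s$ leaves $b$ and $f$ unchanged and does not shorten any hook. Consequently,
\begin{equation}\label{eq:ratio}
S(\bmu)/S(\bl)\ge|\ct(\bmu/\bl)+s| .
\end{equation}

\medskip\noindent\emph{Step 2: a bound for the weighted operator.}
We show that
\begin{equation}\label{eq:W}
W=\sum_{\ct(\bmu/\bl)\ne-s}\sqrt{\frac{S(\bmu)}{S(\bl)}}\,A_{\bmu\bl}
\qquad\text{satisfies}\qquad\norm W\le C\sqrt n\,h .
\end{equation}
The operator $W$ preserves the numbers $f_a=f(\lambda^a)$. So we may fix them and work in the corresponding sector of $\CC^M\otimes\mathcal T$. Put $b_a=f_a+s$. Then
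\[
\sum_af_a\le\sqrt{n(q+1)}\le h,\qquad\sum_ab_a\le C\sqrt n\,h .
\]
Introduce $\ell\times b_a$ matrices $Y_a,Z_a$ of new complex variables, and $\ell\times f_a$ matrices $\psi_a,\chi_a$ of exterior generators. The entries of
\[
\widetilde z_a=Y_aZ_a^{\mathsf T}+\psi_a\chi_a^{\mathsf T}
\]
commute with one another. Hence $J\phi=\phi(\widetilde z_1,\dots,\widetilde z_n)$ defines a map from polynomials into the tensor product of a Bargmann space and an exterior algebra. It satisfies $J(T(z)\phi)=T(\widetilde z)J\phi$.

We compute the form $\ip{J\phi'}{J\phi}$. It factors over $a$, so consider a single matrix and drop the index. The map $J$ intertwines the actions of $\mathrm U(\ell)\times\mathrm U(\ell)$. By Schur's lemma, the form is diagonal in $\lambda$ and equals a scalar $S_\lambda$ on $\mathcal R_\lambda$.

To find the scalar, use the homogeneous parts of $\phi_w(z)=\exp(\tr(w^{\mathsf T}z))$, where $w$ is diagonal with $|w_{jj}|^2=x_j<1$. The part of degree $u$ corresponds isometrically to $w^{\otimes u}/\sqrt{u!}$. By Schur--Weyl duality, the component of $\phi_w$ in $\mathcal R_\lambda$ has squared norm $s_\lambda(x)/H_\lambda$. On the other hand,
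\[
J\phi_w=\prod_{j\le\ell}\ \prod_{u\le b}e^{w_{jj}Y_{ju}Z_{ju}}\prod_{v\le f}(1+w_{jj}\psi_{jv}\chi_{jv})
\]
has squared norm $\prod_j(1+x_j)^f(1-x_j)^{-b}$. Comparison with \eqref{eq:cauchy} gives $S_\lambda=H_\lambda\hs_\lambda(b,f)$. For diagrams in our sector, this is $S(\lambda)$.

Let $S$ act as $S(\bl)$ on $\mathcal R_{\bl}$. We have shown that $U=JS^{-1/2}$ is an isometry on the sector and that, for unit vectors $\phi,\phi'$ in it,
\[
\ip{\phi'}{W\phi}=\ip{U\phi'}{T(\widetilde z)\,U\phi}.
\]
We bound the two summands of $\widetilde z$ in turn.

Put $Y=[Y_1\cdots Y_n]$ and $Z=[Z_1\cdots Z_n]$. The first row of $Y$ enters only the first rows of the $\widetilde z_a$, and it does so with degree one. Since $J$ intertwines the unitary actions, $U\phi$ and $U\phi'$ have row degree at most $t+1$ in $Y$. The same holds for $Z$. By (A2), \eqref{eq:N}, Cauchy--Schwarz and Lemma~\ref{lem:row}(a), the first summand contributes at most
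\[
\int\norm Y\,\norm Z\,|U\phi'|\,|U\phi|\,d\gamma\le C\Bigl(t+\ell+\sum_ab_a\Bigr)\le C\sqrt n\,h .
\]

For the second summand, let $\theta\in\{\pm1\}^n$ be uniformly random and put $T_\theta(w)=T(\theta_1w,\dots,\theta_nw)$. Then
\[
T(\psi_1\chi_1^{\mathsf T},\dots,\psi_n\chi_n^{\mathsf T})=\E_\theta\,T_\theta\Bigl(\sum_a\theta_a\psi_a\chi_a^{\mathsf T}\Bigr).
\]
For fixed $\theta$, the inner sum is $\psi\chi^{\mathsf T}$, where $\psi=[\theta_1\psi_1\cdots\theta_n\psi_n]$ and $\chi=[\chi_1\cdots\chi_n]$ are again matrices of exterior generators. By (A1) and Lemma~\ref{lem:fermions}, the norm is at most $C\sqrt n(\ell+\sum_af_a)\le C\sqrt n\,h$. This proves \eqref{eq:W}.

\medskip\noindent\emph{Step 3: removing the weights.}
Let $u(\bl)$ be a real function, and let $\eta(x)=\int e^{i\tau x}d\omega(\tau)$ for a finite complex measure $\omega$. Multiplying the $(\bmu,\bl)$ block of an operator by $\eta(u(\bmu)-u(\bl))$ amounts to integrating its conjugates by the unitaries $e^{i\tau u}$ against $\omega$. So it increases the norm by at most a factor equal to the total variation of $\omega$, which we call the \emph{cost} of $\eta$.

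Suppose $\eta(x)=0$ whenever $|x+s|\le\kappa$. Apply $\eta$ to $W$, taking for $u(\bl)$ the sum of the contents of all boxes of $\bl$. By \eqref{eq:ratio}, every surviving block has $S(\bmu)/S(\bl)\ge\kappa$. Next take $u=\log S$ and apply the function $x\mapsto\kappa^{-1/2}e^{-|x-\log\kappa|/2}$. Its cost is $\kappa^{-1/2}$, because $e^{-|x|/2}$ is the characteristic function of a Cauchy distribution. On the surviving blocks it equals $\sqrt{S(\bl)/S(\bmu)}$. Therefore
\begin{equation}\label{eq:cutoff}
\Norm{\sum_{\bl,\bmu}\eta(\ct(\bmu/\bl))\,A_{\bmu\bl}}\le\operatorname{cost}(\eta)\cdot\frac{C\sqrt n\,h}{\sqrt\kappa}\le\operatorname{cost}(\eta)\cdot Cn^{3/4}\sqrt h .
\end{equation}
Finally, let $\eta_0(x)=2(1-|x|/2\kappa)_+-(1-|x|/\kappa)_+$. This function equals $1$ for $|x|\le\kappa$ and $0$ for $|x|\ge2\kappa$. Triangular functions are characteristic functions, so its cost is at most $3$. Apply \eqref{eq:cutoff} to $\eta_0$ with $s=3\kappa$, and to $1-\eta_0$ with $s=0$. The two operators sum to $A$.
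\end{proof}

\subsection{Approximating the tensor nuclear norm}

As a first application, we show that Example~\ref{ex:fermions} is special to matrices. Let $\norm{\cdot}_*$ be the norm on $\RR^d\otimes\RR^d\otimes\RR^d$ whose unit ball is the convex hull of the products of unit vectors.

\begin{corollary}\label{cor:tensor}
Fix $K\ge1$. Suppose that a linear map $\Lambda$ into $M\times M$ matrices satisfies $\norm A_*/K\le\norm{\Lambda(A)}\le\norm A_*$ for all tensors $A$. Then $M\ge\exp(\Omega_K(d^3))$ as $d\to\infty$.
\end{corollary}
\begin{proof}
After doubling $M$, we may assume that $\Lambda$ takes Hermitian values. Let $h=d$, $r=\lfloor d/n\rfloor$ and $E_i=\unit/r$. Choose orthonormal vectors $e_{ia}\in\RR^d$ for $i\le r$ and $a\le n$. Extend $\Lambda$ complex-linearly and put $T_i(g)=\frac1{2d}\Lambda(\sum_ae_{ia}\otimes g_a)$. These maps are admissible, since $\norm{\Lambda(\theta\otimes w)}\le2|\theta|\norm w_1$ for real $\theta$ and $\sum_a\norm{g_a}_1\le d\,\mathcal N(g)$.

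Let $A=\sum_{i,a}e_{ia}\otimes G_{ia}$. If $\log M\le rd^2/n^3$, then Theorem~\ref{thm:series} gives $\E\norm{\Lambda(A)}\le Cn^{-1/4}d^{5/2}$. However, with high probability $|A|^2\ge cd^3$ and, by a net argument, $A$ has inner product at most $C\sqrt d$ with every product of unit vectors. So $\E\norm A_*\ge cd^{5/2}$. This is a contradiction when $n$ is a large multiple of $K^4$.
\end{proof}

\section{Detecting entanglement}\label{sec:sep}

Let $n$ be a large universal constant, to be chosen later, and let $d$ be large in terms of $n$. Put $p=\lfloor d/2^n\rfloor$ and $h=\lfloor d/2\rfloor$. Let $k$ be an integer with $\sqrt n\le k\le p$, and put $r=kp$. Our hard states place $r$ independent Gaussian tuples along an overcomplete system of vectors.

\begin{lemma}\label{lem:frame}
There are $v_1,\dots,v_r\in\RR^p$ with $\sum_i|v_i|^2\ge r/2$ such that, for every nonempty $I\subseteq[r]$,
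\[
\Norm{\sum_{i\in I}v_iv_i^{\mathsf T}}\le C\Bigl(1+\frac{|I|}p\log\frac{er}{|I|}\Bigr)\le C_1\Bigl(1+k\sqrt{|I|/r}\Bigr),
\]
where $C_1$ is universal.
\end{lemma}
\begin{proof}
Take independent standard Gaussian vectors divided by $\sqrt p$. For each set of size $j$, use the tail bound for a $p\times j$ Gaussian matrix with $u^2=6j\log(er/j)$. The total failure probability is at most $\sum_{j\le r}(er/j)^{-2j}<1/6$. The bound on $\sum_i|v_i|^2$ holds with high probability by Chebyshev's inequality. The last inequality uses $x\log(e/x)\le2\sqrt x$ on $(0,1]$.
\end{proof}

Fix such vectors. Let $\gamma_1,\dots,\gamma_n$ be anticommuting Hermitian unitaries on $\CC^{2^n}$, so that $\norm{\sum_a\theta_a\gamma_a}=|\theta|$ for real $\theta$. Regard $\CC^p\otimes\CC^{2^n}$ as a subspace of the first copy of $\CC^d$, and $\CC^{2h}$ as a subspace of the second. With independent real standard $h\times h$ matrices $G_{ia}$, define the traceless Hermitian operator
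\[
F=\frac1{\sqrt h}\sum_{i=1}^r\sum_{a=1}^nA_{ia}\otimes\widehat G_{ia},\qquad A_{ia}=v_iv_i^{\mathsf T}\otimes\gamma_a .
\]
We will perturb the maximally mixed state in the direction $F$. The first lemma below shows that $F$ itself witnesses the resulting entanglement. The second shows that a small criterion hardly responds to $F$.

\begin{lemma}\label{lem:far}
There is a universal $C_2$ such that, with probability at least $0.9$,
\[
\norm F_\times\le C_2,\qquad\norm F\le C_2\sqrt{nk},\qquad\tr F^2\ge nkd^2/C_2 .
\]
\end{lemma}

\begin{lemma}\label{lem:blind}
If $L$ is a criterion with $L(\unit)=\unit$ and $\log M\le rh^2/n^3$, then $\E\norm{L(F)}\le Cn^{3/4}k$.
\end{lemma}

Together they give our main result.

\begin{theorem}\label{thm:lower}
There are universal constants $c,\eps_0,d_0>0$ such that the following holds for $d\ge d_0$ and $0<\eps\le\eps_0$. Every criterion on $\CC^d\otimes\CC^d$ that detects all states $\eps$-far from $\Sep$ has size
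\[
M\ge\exp\bigl(c\min\{d^3/\eps^2,\ d^4\}\bigr).
\]
Every criterion that detects all robustly entangled states has size $M\ge\exp(cd^4)$.
\end{theorem}
\begin{proof}
Let $L$ be a criterion with $\log M\le rh^2/n^3$. By Remark~\ref{rem:unital}, we may assume $L(\unit)=\unit$. By Lemma~\ref{lem:blind} and Markov's inequality, some outcome of $F$ satisfies the bounds of Lemma~\ref{lem:far} together with $\norm{L(F)}\le Cn^{3/4}k$. Put
\[
\varrho=\frac1{d^2}\Bigl(\unit+\frac{4C_2^2}{nk}F\Bigr).
\]
Choose $n$ so large that $4C_2^3n^{-1/2}\le1$ and $4CC_2^2n^{-1/4}\le1$. The first condition makes $\varrho$ a state. The second gives $L(\varrho)\ge0$.

On the other hand, $\tr(F\varrho)\ge4C_2$, while $\tr(F\sigma)\le C_2$ for all $\sigma\in\Sep$. Hence
\[
\norm{\varrho-\sigma}_1\ge\frac{3C_2}{\norm F}\ge\frac3{\sqrt{nk}} .
\]
Moreover, $F$ has expectation at least $2C_2$ in the state $\frac12(\varrho+\unit/d^2)$. So $L$ misses a state that is both $1/\sqrt{nk}$-far from $\Sep$ and robustly entangled.

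Since $n$ is now fixed, $rh^2/n^3=\Omega(kd^3)$. For the first claim, take $k=\min\{p,\lfloor1/(n\eps^2)\rfloor\}$, which is at least $\sqrt n$ for suitable $\eps_0$ and $d_0$. For the second, take $k=p$.
\end{proof}

In particular, any family of positive maps, applied to either party, that detects all $\eps$-far states has total output dimension $\exp(\Omega(\min\{d^3/\eps^2,d^4\}))$. We now prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Fix unit vectors $x,y\in\CC^d$ and put $w_i=x^\dag(v_iv_i^{\mathsf T}\otimes\unit)x$. By Lemma~\ref{lem:frame}, the $j$th largest $w_i$ is at most $C(1/j+\log(er/j)/p)$. Hence $\sum_iw_i^2\le C(1+r/p^2)\le C$. The norm identity for the $\gamma_a$ gives $\sum_a(x^\dag A_{ia}x)^2\le w_i^2$, and $y^\dag\widehat G_{ia}y$ has variance at most $1$. So the expectation of $F$ in the state $x\otimes y$ has variance at most $C/h$. Lemma~\ref{lem:net} gives the first bound.

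Lemma~\ref{lem:frame} also gives $|v_i|\le C$ and $\norm{\sum_iv_iv_i^{\mathsf T}}\le Ck$. Thus $\norm{\sum_{i,a}A_{ia}^2}\le Cnk$, and the second bound follows from Lemma~\ref{lem:HT} and Markov's inequality.

Finally, $\tr F^2=\frac2h\sum_{j,l\le h}\norm{\sum_{i,a}(G_{ia})_{jl}A_{ia}}_2^2$. This is a sum of $h^2$ independent, identically distributed nonnegative Gaussian quadratic forms, each with variance at most twice its squared mean. Its expectation is $2^{n+1}hn\sum_i|v_i|^4\ge nkd^2/12$. Chebyshev's inequality gives the third bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
The map $X\mapsto L(v_iv_i^{\mathsf T}\otimes X)$ is a criterion on $\CC^{2^n}\otimes\CC^{2h}$. Let $P_i$ be its value at the identity. By Remark~\ref{rem:unital}, it can be written as $P_i^{1/2}L_i(X)P_i^{1/2}$ for a criterion $L_i$ with $L_i(\unit)\le\unit$. Define
\[
E_i=\frac{P_i}{C_1k},\qquad T_i(g)=\frac14\sum_aL_i(\gamma_a\otimes\widehat g_a).
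\]
Then
\[
L(F)=\frac{4C_1k}{\sqrt h}\sum_iE_i^{1/2}T_i(G_i)E_i^{1/2},
\]
so it suffices to check the hypotheses of Theorem~\ref{thm:series}. We have $r\le p^2\le h^2$. Positivity of $L$ on products gives $\norm{\sum_{i\in I}P_i}\le\norm{\sum_{i\in I}v_iv_i^{\mathsf T}}$. So \eqref{eq:spread} follows from Lemma~\ref{lem:frame} and $k\ge\sqrt n$.

To see that $T_i$ is admissible, fix unit vectors $\xi\in\CC^M$ and $\theta\in\RR^n$, and put $\gamma_\theta=\sum_a\theta_a\gamma_a$. Define matrices $\omega$ and $\omega_\theta$ by
\[
\xi^\dag L_i(\unit\otimes B)\xi=\tr(\omega B),\qquad\xi^\dag L_i(\gamma_\theta\otimes B)\xi=\tr(\omega_\theta B).
\]
Then $\omega\ge0$ and $\tr\omega\le1$. Since $\unit\pm\gamma_\theta\ge0$, we have $-\omega\le\omega_\theta\le\omega$. Thus $\omega_\theta=\omega^{1/2}K\omega^{1/2}$ for a contraction $K$, and every complex matrix $B$ satisfies
\[
|\xi^\dag L_i(\gamma_\theta\otimes B)\xi|\le\norm{\omega^{1/2}B\omega^{1/2}}_1\le\norm B .
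\]
The norm of a matrix is at most twice its numerical radius, so (A1) follows. For (A2), let $\theta$ run through the coordinate vectors and split each $\widehat g_a$ into its two blocks. Since $\omega$ does not depend on $a$, and $\mathcal N$ is invariant under transposing the tuple,
\[
|\xi^\dag T_i(g)\xi|\le\frac14\sum_a\norm{\omega^{1/2}\,\widehat g_a\,\omega^{1/2}}_1\le\frac12\mathcal N(g). \qedhere
\]
\end{proof}

\subsection{A matching upper bound}

A random coding argument shows that scalar witnesses already achieve the bound of Theorem~\ref{thm:lower} when $\eps\ge1/\sqrt d$.

\begin{theorem}\label{thm:upper}
For all $d\ge2$ and $0<\eps<1$, there is a diagonal criterion of size $\exp(O(d^3/\eps^2))$ that detects every state $\eps$-far from $\Sep$.
\end{theorem}
\begin{proof}
Write $h_{\Sep}(H)=\max_{\sigma\in\Sep}\tr(H\sigma)$. Let $H_1,\dots,H_M$ be independent standard Gaussian vectors in the Hilbert--Schmidt space of Hermitian operators, each multiplied by $\tau=c\eps/\sqrt d$. Let $L(X)$ be the diagonal matrix with entries $h_{\Sep}(H_j)\tr X-\tr(H_jX)$. This is a criterion.

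Fix an $\eps$-far state $\varrho$. By duality, there is a Hermitian $H$ with $\norm H\le1$ and $\tr(H\varrho)-h_{\Sep}(H)\ge2\eps$. Consider the symmetric set of Hermitian operators
\[
\mathcal K=\{B:\ \norm B_\times\le\eps/4,\ \ |\tr(B\varrho)|\le\eps/4,\ \ \norm B_2\le d^2\}.
\]
For small $c$, Lemma~\ref{lem:net} and Chebyshev's inequality give $\Pr[H_j\in\mathcal K]\ge\frac12$. Shifting the Gaussian density and using the symmetry of $\mathcal K$,
\[
\Pr[H_j\in H+\mathcal K]\ge\tfrac12\exp\bigl(-\norm H_2^2/2\tau^2\bigr)\ge\tfrac12\exp(-Cd^3/\eps^2).
\]
Let $\delta=\eps/(4d^2)$. If $H_j\in H+\mathcal K$, then every state $\varrho'$ with $\norm{\varrho'-\varrho}_2\le\delta$ satisfies
\[
\tr(H_j\varrho')-h_{\Sep}(H_j)\ge2\eps-\eps/2-(d+d^2)\delta>0,
\]
so $L$ detects it. The set of $\eps$-far states contains a $\delta$-net of size at most $(3/\delta)^{d^4}$. A union bound over this net shows that $M=\exp(O(d^3/\eps^2))$ suffices with positive probability.
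\end{proof}

\end{document}
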